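\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\Pr}{\mathbb P}
\newcommand{\cN}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\M}{\mathsf M}

\title{Blocking Probabilities in a Loss System with\\ Regular Subexponential Demands and Growing Load}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A resource pool of capacity $C$ serves a renewal stream of requests with random sizes and holding times. For a fixed load and subexponential sizes with finite mean, Lu and Radovanovi\'c showed that the blocking probability is asymptotic to the size tail $\bar F(C)$. We let the load grow with the capacity. We assume a regular heavy-tailed size density $f$, moment conditions, and an explicit bound on the load in terms of the spare capacity $d$, and prove the two-term approximation $\bar F(d)+\Lambda f(d)$. The coefficient $\Lambda$ does not depend on $C$. With finite variances it grows in proportion to the load and is sensitive to the variability of arrivals. For regularly varying densities with tail index above two, and for lognormal and heavy-tailed Weibull sizes, we find exactly the loads at which $\bar F(C)$ remains correct, assuming an interarrival moment of order above two. At a fixed load, subexponentiality is necessary as well as sufficient for the original formula whenever requests can overlap.

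\medskip\noindent{\bf Keywords:} loss systems; subexponential distributions; renewal arrivals; second-order asymptotics.
\end{abstract}

\section{Introduction}

Many services draw on a finite pool of a reusable resource, such as bandwidth on a link, memory in a cluster or staff in a firm. A request that fits into the free part of the pool holds its share for a random time, and one that does not fit is turned away. Capacity is chosen to control the stationary fraction $p$ of requests turned away, called the blocking probability.

For Poisson arrivals this probability has an exact expression. If $C$ is the capacity, $X$ is the compound Poisson amount that would be in use in an unlimited pool, and $B$ is an independent request size, then
\begin{equation}\label{erlang}
p=\frac{\Pr[X\le C<X+B]}{\Pr[X\le C]};
\end{equation}
see \cite{Kau,Tik,Zac}. For finitely many sizes, the limit in which load and capacity grow together was studied in \cite{Kel,GLM}. For heavy-tailed sizes, (\ref{erlang}) leads to questions about sums, for which local large deviation theorems \cite{DDS,WX} and second-order expansions \cite{Lin} are available. Renewal arrivals admit no such reduction. Fluid limits for general arrivals and unit sizes are known \cite{WC}, but they do not give the order of a vanishing blocking probability.

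The work closest to ours is that of Lu and Radovanovi\'c \cite{LR}. For renewal arrivals, holding times with finite mean, and a subexponential size distribution $F$ with finite mean, their main theorem states that
\begin{equation}\label{LR}
p\sim\bar F(C)\qquad\text{as }C\to\infty .
\end{equation}
We know of no later sharpening of this result. The load in (\ref{LR}) is fixed, so the utilization of the pool tends to zero.

In this paper the offered load $\lambda$ may grow with $C$. Let $d$ be the capacity minus the mean amount that an arrival would find in use in an unlimited pool. Our main result, Theorem~\ref{main}, is
\[
p=\bar F(d)+\Lambda f(d)+o\big((\lambda+\Lambda)f(d)\big).
\]
It requires a regular heavy-tailed density $f$, moment conditions, and the bound (\ref{regime}) on $\lambda$ in terms of $d$. The first term counts requests that are too large to fit. The second counts requests lost while one large accepted request occupies nearly all the spare capacity.

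At a fixed load this gives the second-order term in (\ref{LR}). For lognormal sizes and regularly varying densities with tail index $\alpha>2$, it also covers every limiting utilization in $(0,1)$, provided interarrival times have a moment of order above two. There the second term is at least of the order of the first. Indeed, with finite variances, $\Lambda$ has exact order $\lambda$ as $\lambda\to\infty$, and $\liminf\Lambda/\lambda$ grows at least linearly in the squared coefficient of variation of interarrival times (Theorem~\ref{coef}). Thus the arrival process, which is absent from (\ref{LR}), affects the leading constant.

We also determine when (\ref{LR}) holds. For the two families just mentioned and for heavy-tailed Weibull sizes, under the same interarrival condition, it holds if and only if $\lambda f(C)/\bar F(C)\to0$ (Corollary~\ref{threshold}). At a fixed load with overlapping requests, and for any $F$ with unbounded support, it holds if and only if $F$ is subexponential (Theorem~\ref{fixed}).

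Section~\ref{model} sets up the model and proves Theorems~\ref{fixed} and~\ref{main}. Section~\ref{losses} estimates $\Lambda$. Section~\ref{examples} treats the standard size distributions, and Section~\ref{concl} lists what remains open. The Appendix constructs the stationary regime and proves the moment bounds for the unlimited pool.

\section{Systems with a single resource pool}\label{model}

Request $n\in\mathbb Z$ arrives at time $\tau_n$, with $\tau_0=0$. The variables $\lambda(\tau_n-\tau_{n-1})$ are i.i.d.\ copies of $T>0$, where $\E T=1$. The holding times $\theta_n>0$ are i.i.d.\ with law $G$ and mean one. The sizes $B_n\ge0$ are i.i.d.\ with law $F$, and $\bar F(x)=\Pr[B>x]>0$ for all $x$. We put $m=\E B$. The three sequences are independent.

The laws of $T$, $\theta$ and $B$ are fixed. Only $C$ and $\lambda$ vary, and always $\lambda\ge\lambda_0$ for some fixed $\lambda_0>0$. The letter $K$ denotes finite constants that do not depend on $\lambda$ or $C$.

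The unlimited pool is described by
\[
\cN_n=\{i<n:\tau_i+\theta_i>\tau_n\},\qquad N_n=|\cN_n|,\qquad X_n=\sum_{i\in\cN_n}B_i,\qquad a=\E N_0 .
\]
Let $Q_n\le X_n$ be the total size of the accepted requests in $\cN_n$. Request $n$ is blocked if $Q_n+B_n>C$ and accepted otherwise. The Appendix shows that this rule determines a unique stationary sequence, in which $Q_n$ is a function of the past input. We study
\[
p=\Pr[Q_0+B_0>C].
\]

By stationarity, the expectation of a sum over $j\in\cN_0$ can be rewritten, by shifting $j$ to $0$, as that of a sum over the $n$ with $0<\tau_n<\theta_0$. The number of these $n$ has mean $a$, and is independent of $B_0$ and of the input before time $0$. Hence
\begin{equation}\label{shift}
\Pr[\text{some }j\in\cN_0\text{ was blocked}]\le ap,\qquad
\E[X_0-Q_0]=a\,\E[B_0;\,0\text{ is blocked}].
\end{equation}

For $q>1$ write
\[
\bar q=\min(q,2),\qquad \kappa=q/\bar q,\qquad
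\gamma=\frac{q-1}{\kappa}=\begin{cases}q-1,&q\le2,\\ 2-2/q,&q\ge2.\end{cases}
\]
Note that $\gamma\le q-1$, $\gamma\le q/2$ and $\gamma<\bar q$. The following bounds are proved in the Appendix.

\begin{lemma}\label{moments}
{\rm(i)} For each $\lambda$ there is $s>0$ with $\E e^{sN_0}<\infty$.

{\rm(ii)} Let $q>1$, $\E B^q<\infty$ and $\E T^{\max(q,2)}<\infty$. Put $W=(N_0-a)^+/\sqrt\lambda$ and $Z=X_0-ma$. For some $\epsilon>0$ and all $\lambda\ge\lambda_0$,
\[
|a-\lambda|\le K,\qquad \E e^{\epsilon W}\le K,\qquad \E|Z|^q\le K\lambda^\kappa,\qquad \E[N_0|Z|^q]\le K\lambda^{1+\kappa}.
\]
\end{lemma}

\subsection{Blocking probability under a fixed load}

Let $\Delta_k(x)=\Pr[B_1+\dots+B_k>x,\ \max_{i\le k}B_i\le x]$. The law $F$ is \emph{subexponential} if $\Pr[B_1+B_2>x]\sim2\bar F(x)$, or equivalently $\Delta_2(x)=o(\bar F(x))$. In that case $\Delta_k(x)=o(\bar F(x))$ for each $k$. Moreover, for every $\epsilon>0$, Kesten's bound \cite[p.~149]{AN} gives $\Delta_k(x)\le K_\epsilon(1+\epsilon)^k\bar F(x)$ for all $k$ and $x$.

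\begin{theorem}\label{fixed}
Fix $\lambda$, suppose that $a>0$, and allow $m=\infty$. Then $p\sim\bar F(C)$ as $C\to\infty$ if and only if $F$ is subexponential.
\end{theorem}

\begin{proof}
Sufficiency follows from the argument of \cite{LR}, which does not need a finite mean. We have $0\le p-\bar F(C)\le\E\Delta_{N_0+1}(C)$. The right side is $o(\bar F(C))$ by Kesten's bound, Lemma~\ref{moments}(i) and dominated convergence.

For necessity, choose $M$ with $\Pr[X_{-1}\le M]\ge1/2$, and let
\[
\mathcal G=\{B_{-1}\le C-M,\ B_0\le C,\ B_{-1}+B_0>C\}.
\]
The events $\{X_{-1}\le M\}$, $\{-1\in\cN_0\}$ and $\mathcal G$ are independent, and the second has positive probability because $a>0$. When all three occur, request $-1$ is accepted and request $0$ is blocked although $B_0\le C$. So $p\sim\bar F(C)$ forces $\Pr[\mathcal G]=o(\bar F(C))$.

By symmetry, $\Delta_2(C)\le2\Pr[\mathcal G]+F(C-M,C]^2$. For large $C$,
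\[
\Pr[\mathcal G]\ge F(M,C-M]\,F(C-M,C]\ge F(C-M,C]^2 .
\]
Therefore $\Delta_2(C)\le3\Pr[\mathcal G]=o(\bar F(C))$.
\end{proof}

\noindent{\bf Remark:} If $a=0$, requests never overlap and $p=\bar F(C)$ for every $F$.

\subsection{Blocking probability under a growing load}

\noindent{\bf Assumptions:} There are $q>1$, $\beta\in(0,1)$ and a positive nondecreasing function $g$ on $[0,\infty)$ such that
\begin{itemize}
\item $F$ has a density $f$ on some half-line $(x_0,\infty)$, and $f(x)\sim e^{-g(x)}$ as $x\to\infty$;
\item $g(x)/x^\beta$ is nonincreasing on $(0,\infty)$;
\item $\E[B^qe^{\beta g(B)}]<\infty$ and $\E T^{\max(q,2)}<\infty$.
\end{itemize}

\noindent{\bf Remark:} The conditions on $F$ hold for regularly varying densities with tail index above one, and for lognormal and heavy-tailed Weibull laws; see Section~\ref{examples}. The holding times need only a finite mean.

\medskip
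The coefficient of the second term is defined through an \emph{auxiliary system} with a parameter $y\ge0$. It starts at time $0$ with all requests of $\cN_0$ in service and has capacity $X_0+y$. It ignores request $0$ and treats requests $1,2,\dots$ by the usual rule. Let $V_n(y)$ be the free capacity that request $n$ finds there, and set
\begin{equation}\label{Lambda}
\Lambda=\Lambda(\lambda)=\E\sum_{n:\,0<\tau_n<\theta_0}\int_0^\infty\one[B_n>V_n(y)]\,dy .
\end{equation}
Thus $\Lambda$ is the expected number of losses during one holding time, integrated over the initial free capacity. It does not involve $C$. A loss counted in (\ref{Lambda}) requires $y<X_n-B_0+B_n$, so shifting indices gives $\Lambda\le m\E N_0^2<\infty$.

\begin{theorem}\label{main}
Let the Assumptions hold, and put $d=C-ma$ and $u=d/g(d)$. Along any sequence of pairs $(\lambda,C)$ with
\begin{equation}\label{regime}
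d\to\infty,\qquad \lambda_0\le\lambda=o(u^\gamma),
\end{equation}
the blocking probability satisfies
\[
p=\bar F(d)+\Lambda f(d)+o\big((\lambda+\Lambda)f(d)\big).
\]
\end{theorem}

\begin{proof}
Since $f$ is integrable, $g(d)\to\infty$, and so $u=o(d)$. Choose $h$ with $h=o(u)$ and $\lambda=o(h^\gamma)$. Then $h\to\infty$ and $\lambda^\kappa h^{1-q}\to0$. Lemma~\ref{moments} gives
\begin{equation}\label{tails}
\E[|Z|;\,|Z|>h]\to0,\qquad \E[N_0|Z|;\,|Z|>h]=o(\lambda).
\end{equation}
In particular $p\le\Pr[Z+B_0>d]\to0$.

For $0<x\le z$ we have $g(z)\le g(x)(z/x)^\beta$, and hence
\begin{equation}\label{slope}
0\le g(z)-g(x)\le\beta\,\frac{g(x)}{x}\,(z-x).
\end{equation}
Consequently,
\begin{equation}\label{flat}
f(x)\sim f(d)\ \text{ uniformly for }|x-d|\le h,\qquad f(x)\le Kf(d)\ \text{ for }x\ge d-h.
\end{equation}
Markov's inequality gives $\bar F(d-h)\le Kd^{-q}$, and the Cauchy--Schwarz inequality gives
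\[
\bar F(d-h)^2\le\E B^q\int_{d-h}^\infty x^{-q}f(x)\,dx\le Kd^{1-q}f(d).
\]
Since $\lambda=o(d^\gamma)$ and $\gamma\le\min(q/2,q-1)$, it follows that
\begin{equation}\label{two}
\lambda^2\bar F(d-h)\to0,\qquad \lambda^2\bar F(d-h)^2=o(\lambda f(d)).
\end{equation}
Call a request \emph{large} if its size exceeds $d-h$.

\medskip\noindent\emph{Step 1: blocking without a large request is negligible.} We show that
\begin{equation}\label{nolarge}
\Pr\Big[\sum_{i\in\cN_0\cup\{0\}}B_i\one[B_i\le d-h]>C\Big]=o(\lambda f(d)).
\end{equation}
The method is truncation followed by exponential tilting, as is usual for heavy-tailed sums \cite{Nag,DDS}.

Define $\delta\in(0,1)$ by $\beta\delta^{\beta-1}=2$. For $x\in[\delta d,d]$ let
\[
s=\beta g(x)/x,\qquad Y=B\one[B\le x],\qquad \varphi=\E e^{sY}.
\]
All bounds in this step are uniform in $x$. We have $s\le K/u$, so $\lambda s^{\bar q}\to0$ and $s\sqrt\lambda\to0$. Since $g(z)/z$ is nonincreasing, $sY\le\beta g(B)$, and therefore $\E[(1+Y^q)e^{sY}]\le K$.

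Tilt the law of $Y$ by $e^{sY}/\varphi$. The tilted law has a bounded $q$th moment; call its mean $\tilde m$. For $z\ge0$ we have $e^z\le1+z+z^{\bar q}e^z$ and $e^z\le1+z^{\bar q-1}e^z$. These give
\[
0\le\log\varphi\le sm+Ks^{\bar q},\qquad \tilde m\le m+Ks^{\bar q-1}.
\]
Also $\lambda s^{\bar q-1}\le K\lambda^{1/\bar q}$. With $W$ and $\epsilon$ from Lemma~\ref{moments}, we thus have, far enough along the sequence,
\begin{equation}\label{tilt}
\varphi^{N_0}e^{-sma}\le Ke^{\epsilon W/2},\quad
N_0+1\le K\lambda(1+W),\quad
(N_0\tilde m-ma)^+\le K\lambda^{1/\bar q}(1+W).
\end{equation}

Let $S^x_k$ be a sum of $k$ independent copies of $Y$, independent of $N_0$. Under the tilted law, the Marcinkiewicz--Zygmund inequality bounds the $q$th absolute central moment of $S_k^x$ by $Kk^\kappa$. Changing measure and applying Markov's inequality, we get for $z>0$
\[
\Pr[S^x_k>ma+z]\le K\varphi^ke^{-s(ma+z)}z^{-q}\Big(k^\kappa+\big((k\tilde m-ma)^+\big)^q\Big).
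\]
By (\ref{tilt}) and $\E e^{\epsilon W}\le K$,
\[
\E\big[N_0+1;\ S^x_{N_0}>ma+z\big]\le K\lambda^{1+\kappa}e^{-sz}z^{-q}.
\]

By (\ref{slope}), $f(x)e^{-s(d-x)}\le Kf(d)$. Sum over the position of the largest term in (\ref{nolarge}), integrate over its value $x$, and take $z=d-x$. The part of the event on which this term exceeds $\delta d$ has probability at most
\[
K\lambda^{1+\kappa}f(d)\int_{\delta d}^{d-h}(d-x)^{-q}\,dx\le K\lambda^{1+\kappa}h^{1-q}f(d)=o(\lambda f(d)).
\]
For the remaining part take $x=\delta d$. Then $g(x)\ge\delta^\beta g(d)$, so $sd\ge2g(d)$. By (\ref{tilt}), the probability is at most $e^{-sC}\E\varphi^{N_0+1}\le Ke^{-2g(d)}=o(\lambda f(d))$. This proves (\ref{nolarge}).

\medskip\noindent\emph{Step 2: the blocked request is large.} Put $\chi(z)=\bar F(d-\min(z,h))$. Since $B_0$ is independent of $Q_0$,
\[
\Pr[0\text{ is large and blocked}]=\E\chi(Q_0-ma).
\]
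By (\ref{flat}), $\chi$ has Lipschitz constant at most $Kf(d)$, and $\chi(z)=\bar F(d)+(1+o(1))zf(d)$ uniformly for $|z|\le h$. We have $\E Z=0$ and $\E|Z|\le K\lambda$. Together with (\ref{tails}), this gives $\E\chi(Z)=\bar F(d)+o(\lambda f(d))$.

Since $p\to0$ and $m<\infty$, (\ref{shift}) shows that $\E[X_0-Q_0]=o(\lambda)$. The Lipschitz bound now yields
\begin{equation}\label{first}
\Pr[0\text{ is large and blocked}]=\bar F(d)+o(\lambda f(d)).
\end{equation}

\medskip\noindent\emph{Step 3: the blocked request is not large.} Let $\mathcal E$ be the event that request $0$ is blocked and not large. Let $J$ be the number of accepted large requests in $\cN_0$, and put $\Pi=\E[J;\mathcal E]$. Step 1 gives $\Pr[\mathcal E,J=0]=o(\lambda f(d))$. Moreover,
\[
0\le\Pi-\Pr[\mathcal E,J\ge1]\le\E[J(J-1)]\le\E N_0^2\,\bar F(d-h)^2.
\]
As $\E N_0^2\le K\lambda^2$, (\ref{two}) implies
\begin{equation}\label{second}
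\Pr[\mathcal E]=\Pi+o(\lambda f(d)).
\end{equation}
Shifting the large request to index $0$ gives
\[
\Pi=\E\sum_{n:\,0<\tau_n<\theta_0}\one[0\text{ is large and accepted},\ n\text{ is blocked and not large}].
\]

For real $x\le C-X_0$ let $I_n(x)=\one[B_n>V_n(C-X_0-x)]$, and let $I_n(x)=0$ for $x>C-X_0$. The function $I_n$ does not involve $B_0$. Define
\[
\Pi^*=\E\sum_{n:\,0<\tau_n<\theta_0}\one[B_0>d-h\ge B_n]\,I_n(B_0).
\]
Suppose that every request in $\cN_0$ was accepted. Then request $0$ is accepted exactly when $B_0\le C-X_0$. While it stays, the other requests see the auxiliary system with $y=C-X_0-B_0$. So the sums defining $\Pi$ and $\Pi^*$ agree on this event.

In all cases both sums lie between $0$ and $\one[B_0>d-h]\,\#\{n:0<\tau_n<\theta_0\}$, which is independent of that event. Hence (\ref{shift}) gives
\begin{equation}\label{couple}
|\Pi-\Pi^*|\le a^2\bar F(d-h)\,p.
\end{equation}

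\medskip\noindent\emph{Step 4: evaluation of $\Pi^*$.} Integrating out $B_0$, and substituting $y=C-X_0-x$ in (\ref{Lambda}), we have
\[
\Pi^*=\E\sum_{n:\,0<\tau_n<\theta_0}\one[B_n\le d-h]\int_{d-h}^\infty I_n(x)f(x)\,dx,
\qquad
\Lambda=\E\sum_{n:\,0<\tau_n<\theta_0}\int_{\mathbb R}I_n(x)\,dx .
\]
Three parts of the expression for $\Lambda$ are $o(\lambda)$.
\begin{itemize}
\item The part with $x>d+h$. Since $I_n(x)=0$ for $x>d-Z$, it is at most $a\E(-Z-h)^+$, and (\ref{tails}) applies.
\item The part with $x\le d-h$. Here $I_n(x)=1$ requires $X_n-B_0+B_n>C-x$. After a shift of indices, this part is at most
\[
\E\sum_{j\in\cN_0}(X_0-B_j+B_0-ma-h)^+=\E[N_0(Z-h)^+].
\]
The equality holds because the sizes are i.i.d.\ given $\cN_0$. Again (\ref{tails}) applies.
\item The part with $|x-d|\le h$ and $B_n>d-h$. It is at most $2ha\bar F(d-h)\le K\lambda d^{1-q}$.
\end{itemize}
By (\ref{flat}), the first part contributes $o(\lambda f(d))$ to $\Pi^*$. The other two contribute nothing to $\Pi^*$. On what remains, $f(x)\sim f(d)$ uniformly. Therefore $\Pi^*=\Lambda f(d)+o((\lambda+\Lambda)f(d))$.

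Combining this with (\ref{first})--(\ref{couple}), we obtain
\[
|p-\bar F(d)-\Lambda f(d)|\le o\big((\lambda+\Lambda)f(d)\big)+a^2\bar F(d-h)\,p.
\]
By (\ref{two}) the last term is $o(p)$, so $p\le K(\bar F(d)+(\lambda+\Lambda)f(d))$. Inserting this bound and using both parts of (\ref{two}) shows that the last term is also $o((\lambda+\Lambda)f(d))$.
\end{proof}

\noindent{\bf Remark:} Condition (\ref{regime}) always holds for fixed $\lambda$ as $C\to\infty$, because $g(d)=O(d^\beta)$. Under the Assumptions, (\ref{LR}) therefore refines to
\[
p=\bar F(C)+\big(ma+\Lambda+o(1)\big)f(C).
\]

\section{Losses caused by a large request (the coefficient $\Lambda$)}\label{losses}

This section concerns only the auxiliary system, and $F$ need not have a density. Until the Poisson case at the end, we assume that $\sigma^2=\operatorname{Var}B$ and $c^2=\operatorname{Var}T$ are finite.

Put $w=1/2$ and $\pi=\Pr[\theta>w]$, which is positive because $\E\theta=1$. Call a request \emph{long} if its holding time exceeds $w$. Let $A(I)$ count the arrivals other than request $0$ in an interval $I$, and let
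\[
X(t)=\sum_{i\ne0}B_i\one[\tau_i\le t<\tau_i+\theta_i],\qquad
D_t=\sup_{t\le v\le t+w}\big(X(v)-X(0)\big)^+ .
\]
The amount in use in the auxiliary system at time $t$ equals $X(t)$ minus the sizes of the blocked requests whose holding times have not expired. The same representation underlies the fluid analysis in \cite{WC}. The next lemma is proved in the Appendix.

\begin{lemma}\label{fluct}
For all $t\ge0$ and $\lambda\ge\lambda_0$, we have $|\E X(t)-\lambda m|\le K$ and $\E D_t^2\le K\lambda$.
\end{lemma}

We begin with an upper bound on $\Lambda$. Let $L(y)$ be the number of long requests of size above one that are blocked in $(t,t+w]$. When the last of them arrives, none of the earlier ones has expired. So $L(y)\ge1$ implies $D_t-(L(y)-1)>y$, and
\[
\E\int_0^\infty L(y)\,dy\le\E[D_t+D_t^2/2]\le K\lambda .
\]
A request that finds free capacity $v$ is blocked with probability $\bar F(v)$. It is counted in $L(y)$ with probability $\pi\bar F(\max(v,1))\ge\pi\bar F(1)\bar F(v)$. The bound $K\lambda$ therefore extends to all blocked requests in the window. Since $\theta_0$ is independent of the auxiliary system,
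\begin{equation}\label{upper}
\Lambda\le K\lambda\sum_{j\ge0}\Pr[\theta>jw]\le K\lambda .
\end{equation}

For the lower bound, fluctuations of $X$ force a certain total size to be lost. We must show that this loss is not concentrated in a few big requests. Define
\[
\mu(x)=\frac1\lambda\,\E\int_0^\infty\#\{n:0<\tau_n\le w,\ V_n(y)<x\}\,dy,
\qquad \omega=\int x\mu(x)\,F(dx).
\]
The pair $(B_n,\theta_n)$ is independent of $(\tau_n,V_n(y))$. Hence $\lambda\int\mu\,dF$ and $\lambda\omega$ are the expected number and total size of the requests blocked in $(0,w]$, integrated over $y$. That total size is at least $(D_0-y)^+$. Thus
\begin{equation}\label{basic}
\Lambda\ge\pi\lambda\int\mu\,dF,\qquad \E D_0^2\le2\lambda\omega .
\end{equation}

\begin{lemma}\label{linear}
There is a constant $K_1$, depending only on $F$ and $G$, such that for all sufficiently large $\lambda$ we have $\omega<\infty$ and
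\[
\mu(x)\le K_1(1+\omega)x\qquad\text{for all }x\ge1 .
\]
\end{lemma}

\begin{proof}
For large $\lambda$ we have $\|A(0,w]\|_2\le\lambda$, by (\ref{disc}) in the Appendix. Since $V_n(y)\ge y-D_0$, the Cauchy--Schwarz inequality gives $\mu(x)\le x+\|D_0\|_2$. So $\omega$ and $\mu^*=\sup_{x\ge1}\mu(x)/x$ are finite. By (\ref{basic}), $\|D_0\|_2\le(1+\omega)\sqrt\lambda$. This gives $\mu(x)\le(2+\omega)x$ for $x\ge\sqrt\lambda$.

Now let $1\le x<\sqrt\lambda$ and $k=\lceil x^2\rceil\le2x^2$. Let $n_1<n_2<\cdots$ be the long requests arriving in $(0,w]$. For every $z$,
\begin{equation}\label{longmu}
\mu(z)=\frac1{\pi\lambda}\,\E\int_0^\infty\sum_i\one[V_{n_i}(y)<z]\,dy .
\end{equation}
At $z=x$, the terms with $i\le k$ contribute at most $k(x+\E D_0)/(\pi\lambda)\le2(2+\omega)x/\pi$.

For $i>k$, consider the block of requests $n$ with $n_{i-k}\le n<n_i$. It contains exactly $k$ long requests, none of which has expired at $\tau_{n_i}$. Suppressing $i$ and $y$, write $V=V_{n_i}(y)$ and define:
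\begin{itemize}
\item $\xi$, the total size of these $k$ long requests, minus $km$;
\item $R$, the total size of the blocked requests of the block that are unexpired at $\tau_{n_i}$;
\item $H=X_0+y-km-H'$, where $H'$ is the total size, among requests unexpired at $\tau_{n_i}$, of the accepted requests preceding the block and of all requests in the block that are not long.
\end{itemize}
Then
\begin{equation}\label{balance}
V=H-\xi+R,\qquad V\ge0,\quad R\ge0 .
\end{equation}

For a nonnegative quantity $\phi$ attached to the blocks, put
\[
\M[\phi]=\frac1{\pi\lambda}\,\E\int_0^\infty\sum_{i>k}\phi\,dy,
\]
and identify events with their indicators. The blocks are determined by the arrival and holding times, and $H$ does not involve the $k$ sizes in $\xi$. Under $\M$, the joint measure of $(H,\xi)$ is therefore a product, whose second factor is the law of a centred sum of $k$ sizes. That law has variance at most $2\sigma^2x^2$. Each request belongs to at most $k$ blocks. With (\ref{longmu}), this gives
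\begin{equation}\label{Mbounds}
\M[R]\le2x^2\omega/\pi,\qquad \M[V<z]\le\mu^*z\quad(z\ge1).
\end{equation}

Fix $M=\max(2,2\sigma,192\sigma^2)$. We treat $H\le Mx$ and $H>Mx$ separately. The constant
\[
c_1=\inf_{j\ge1}\E\Big(\frac{B_1+\dots+B_j-jm}{\sqrt j}-M\Big)^+
\]
is positive, by the central limit theorem and because $B$ is unbounded. If $H\le Mx$, then (\ref{balance}) gives $R\ge(\xi-Mx)^+$, whose mean is at least $c_1x$. Hence
\begin{equation}\label{nearH}
\M[H\le Mx]\le\frac{2\omega x}{\pi c_1}.
\end{equation}

For $z\ge Mx$, Chebyshev's inequality gives $\Pr[\xi\ge-z]\ge1/2$. If $H\le z$ and $\xi\ge-z$, then (\ref{balance}) shows that $V<3z$ or $R\ge z$. So (\ref{Mbounds}) implies
\[
\M[H\le z]\le(6\mu^*+4\omega/\pi)\,z\qquad(z\ge Mx).
\]
If $H>Mx$ and $V<x$, then $\xi>H/2$. Given $H$, this has probability at most $8\sigma^2x^2/H^2$. Therefore
\begin{align*}
\M[V<x,\ H>Mx]&\le8\sigma^2x^2\int_{Mx}^\infty2z^{-3}\,\M[H\le z]\,dz\\
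&\le\frac{16\sigma^2}{M}\Big(6\mu^*+\frac{4\omega}{\pi}\Big)x
\le\Big(\frac{\mu^*}2+\frac\omega\pi\Big)x .
\end{align*}
Add (\ref{nearH}) and the terms with $i\le k$, and take the supremum over all $x\ge1$. We get $\mu^*\le\mu^*/2+K_2(1+\omega)$, where $K_2$ depends only on $\pi$ and $c_1$. Since $\mu^*<\infty$, the lemma follows.
\end{proof}

Next we bound $\omega$ from below. Write $X(w)-X(0)=U-U'$. Here $U$ is the total size of the requests that arrive in $(0,w]$ and are unexpired at $w$, and $U'$ is that of the requests in $\cN_0$ that expire by $w$. These variables are independent, and $|\E U-\E U'|\le K$ by Lemma~\ref{fluct}. Jensen's inequality gives
\[
\E D_0\ge\E(U-\E U')^+\ge\tfrac12\E|U-\E U|-K .
\]
We bound $\E|U-\E U|$ from below in two ways.

First, it is at least $\frac12\E|U-\E[U\mid\tau,\theta]|$. Given all arrival and holding times, the variable inside is a centred sum of i.i.d.\ sizes. It has at least as many terms as there are long arrivals in $(0,w]$, and that number divided by $\lambda$ tends to $\pi w$ in probability. By the central limit theorem, $\liminf\lambda^{-1/2}\E|U-\E U|$ is at least an absolute positive constant times $\sigma\sqrt{\pi w}$.

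Second, it is at least $\E|\E[U\mid\tau]-\E U|$, where $\E[U\mid\tau]=m\int A((w-v)^+,w]\,G(dv)$. The functional central limit theorem for renewal processes \cite{Gut} says that $(A(0,t]-\lambda t)/\sqrt\lambda$ converges weakly to $c$ times a Brownian motion. Also $\E A(0,t]-\lambda t$ is bounded. So $(\E[U\mid\tau]-\E U)/\sqrt\lambda$ has a centred normal limit with variance
\[
m^2c^2\int_0^w\Pr[\theta>v]^2\,dv\ge m^2c^2\pi^2w .
\]
By Fatou's lemma and (\ref{basic}), these two bounds give
\[
\liminf_{\lambda\to\infty}\omega\ge k_0(1+c^2),
\]
where $k_0>0$ depends only on $F$ and $G$.

For large $\lambda$ we therefore have $\omega\ge k_0/2$. Lemma~\ref{linear} then shows that, for any $b\ge1$,
\[
\omega\le b\int\mu\,dF+K_1(1+2/k_0)\,\omega\,\E[B^2;B>b].
\]
Choose $b$, depending only on $F$ and $G$, so that the last term is at most $\omega/2$. By (\ref{basic}),
\begin{equation}\label{lower}
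\liminf_{\lambda\to\infty}\frac\Lambda\lambda\ge\frac{\pi k_0}{2b}\,(1+c^2).
\end{equation}

Finally, let the arrivals be Poisson and assume only $m<\infty$. Suppose first that the sizes take finitely many values. Consider the stationary law of the sizes and residual holding times in the unlimited pool. Conditioned on total size at most $z$, it is stationary for the pool of capacity $z$ \cite[Theorem 2 and Example 2]{Zac}. Let $L_z(t)$ count the losses in $(0,t)$ in the auxiliary system with capacity $z$. Then
\begin{equation}\label{poisson}
\E[L_z(t);\,X_0\le z]=\lambda t\,\Pr[X_0\le z<X_0+B_0].
\end{equation}
For general $F$, replace each $B_i$ by $\min(j,\lceil jB_i\rceil/j)$ and let $j\to\infty$. Only finitely many requests are involved. Unless $z$ is a sum of some of their sizes, every comparison in (\ref{poisson}) eventually agrees with its limit. By Fubini's theorem and dominated convergence, (\ref{poisson}) holds for almost every $z$. Its right side integrates over $z$ to $\lambda tm$, and averaging over $t=\theta_0$ gives $\Lambda=\lambda m$.

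Together with (\ref{upper}) and (\ref{lower}), this proves the following theorem.

\begin{theorem}\label{coef}
{\rm(i)} If $B$ and $T$ have finite variances and $c^2=\operatorname{Var}T$, then $\Lambda(\lambda)\le K\lambda$ for all $\lambda\ge\lambda_0$, and
\[
\liminf_{\lambda\to\infty}\Lambda(\lambda)/\lambda\ge k_1(1+c^2),
\]
where $k_1>0$ depends only on $F$ and $G$.

{\rm(ii)} If the arrivals are Poisson and $m<\infty$, then $\Lambda(\lambda)=\lambda m$.
\end{theorem}

\section{Examples}\label{examples}

We apply the results to the standard heavy-tailed families. In each case $g$ is chosen for large $x$ and taken constant on an initial interval. The \emph{proportional regime} means $C\to\infty$ and $\lambda m/C\to\rho\in(0,1)$, so that $d\sim(1-\rho)C$.

\medskip\noindent{\bf Example 1.} Let $f$ be regularly varying with index $-\alpha-1$, where $\alpha>1$ is the tail index. Karamata's representation gives $f\sim e^{-g}$ with $xg'(x)\to\alpha+1$. The conditions on $F$ hold for any $q\in(1,\alpha)$ once $\beta$ is small enough, and $u$ has order $d/\log d$.

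Suppose that $\alpha>2$ and that $T$ has a moment of order above two. We can then take $q>2$, so $\gamma>1$ and (\ref{regime}) includes the proportional regime. Since $f(d)\sim\alpha\bar F(d)/d$, in that regime
\[
p\sim\frac{\bar F(C)}{(1-\rho)^\alpha}\Big(1+\frac{\alpha\rho}{1-\rho}\cdot\frac{\Lambda}{\lambda m}\Big).
\]
For Poisson arrivals with $\alpha=3$ and $\rho=0.8$, the ratio $p/\bar F(C)$ tends to $125\cdot13=1625$. The second term accounts for twelve of every thirteen losses. By Theorem~\ref{coef}, $\liminf p/\bar F(C)$ can be made arbitrarily large by changing only the law of $T$.

\medskip\noindent{\bf Example 2.} For lognormal sizes, the conditions on $F$ hold with $g=-\log f$ and any $\beta$ and $q$, and $u$ has order $d/\log^2d$. For Weibull sizes, $\bar F(x)=e^{-x^b}$ with $0<b<1$, they hold with any $\beta\in(b,1)$ and any $q$, and $u\sim d^{1-b}$.

The proportional regime is covered for lognormal sizes if $T$ has a moment of order above two. It is covered for Weibull sizes if $b<1/2$ and $T$ has all moments. In both cases $\lambda f(d)/\bar F(d)\to\infty$, so Theorems~\ref{main} and~\ref{coef} give
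\[
p\sim\Lambda f(d).
\]
Requests that are themselves large then make up a vanishing fraction of the losses. Utilization may also tend to one. For lognormal sizes and $T$ with all moments, (\ref{regime}) holds whenever $\lambda\to\infty$ and $d\ge\lambda^{1/2+\epsilon}$ for a fixed $\epsilon>0$.

\medskip
For these families we can decide whether (\ref{LR}) holds with no upper restriction on the load.

\begin{corollary}\label{threshold}
Let $F$ be as in Example 1 with $\alpha>2$, or lognormal, or Weibull with $0<b<1$. Let $\E T^r<\infty$ for some $r>2$, and let $\lambda=\lambda(C)\ge\lambda_0$ be arbitrary. Then, as $C\to\infty$,
\[
p\sim\bar F(C)\quad\text{if and only if}\quad\lambda f(C)/\bar F(C)\to0 .
\]
For the three families the condition reads $\lambda=o(C)$, $\lambda=o(C/\log C)$ and $\lambda=o(C^{1-b})$, respectively.
\end{corollary}

\begin{proof}
Put $\eta=f/\bar F$. In each case $1/\eta(x)=O(x)$ and $\eta(x)\to0$. The functions $1/\eta(x)$ and $x/g(x)$ are regularly varying with the same positive index. The Assumptions hold with some $q>2$, for which $\gamma>1$.

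Suppose that $\lambda\eta(C)\to0$. Then $d\sim C$ and (\ref{regime}) holds. Moreover $\bar F(d)/\bar F(C)=\exp\int_d^C\eta(x)\,dx\to1$ and $\lambda f(d)=o(\bar F(d))$. Theorems~\ref{main} and~\ref{coef} give $p\sim\bar F(C)$.

Conversely, suppose that $p\sim\bar F(C)$ while $\lambda\eta(C)$ stays bounded away from zero along a sequence. Along it, $\lambda\to\infty$ and $p\to0$. By (\ref{shift}) and Lemma~\ref{moments}, $Q_0/\lambda\to m$ in probability. For a small fixed $\epsilon>0$ we thus have $\epsilon/\eta(C)\le C/2$ and $\Pr[Q_0\ge\epsilon/\eta(C)]\to1$. Since $f(x)\ge(1-o(1))f(C)$ on $[C/2,C]$,
\[
p=\E\bar F(C-Q_0)\ge(1-o(1))\,\bar F\big(C-\epsilon/\eta(C)\big)\ge(1+\epsilon-o(1))\,\bar F(C),
\]
which is a contradiction.
\end{proof}

\section{Concluding remarks}\label{concl}

A large request causes loss either by being refused or by being accepted and leaving too little room for others. Formula (\ref{LR}) records only the first effect. Under our Assumptions, the second is a correction at fixed load. In the proportional regimes of Section~\ref{examples} it is comparable to the first or dominates it.

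Several questions remain open. For non-Poisson arrivals with finite variances we have found the order of $\Lambda$, but have not shown that $\Lambda/\lambda$ converges. For sizes with infinite variance, Theorem~\ref{main} allows the load to grow but does not reach the proportional regime. The critical window $d=O(\sqrt\lambda)$ and networks with several resource types are also not treated here.

\section*{Appendix}

Put $T_n=\lambda\tau_n$ and $\nu(t)=\#\{n\ge1:T_n<t\}$. The arrivals before time $0$, read backwards, have the same law as those after it. Hence $\bar N=\E[N_0\mid\tau]$ is distributed as $\int\nu(\lambda v)\,G(dv)$. In particular $a<\infty$.

\medskip\noindent{\bf The stationary regime.} We use renovating events in the sense of Borovkov \cite{Bor}. Since $N_0$ is finite and $\bar F(C)>0$, for some $k$ the event
\[
\{\cN_n\subset\{n-k,\dots,n-1\}\}\cap\{B_{n-k}>C,\dots,B_{n-1}>C\}
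\]
has positive probability. By ergodicity it occurs almost surely for infinitely many negative $n$. On this event the admission rule forces $Q_n=0$, whatever happened earlier. Running the rule forward from these epochs defines the unique solution. It is stationary and depends only on the past input.

\medskip\noindent{\bf Renewal estimates.} Let $\E T^r<\infty$ with $r\ge2$, and consider the stopping time $\varsigma=\nu(t)+1$. For $z\le t$ we have $|\nu(z)-z|\le1+\max_{j\le\varsigma}|T_j-j|$. Doob's inequality and the moment inequality for stopped random walks \cite[Chapter 1]{Gut} bound the $r$th moment of this maximum by $K\E\varsigma^{r/2}$. By subadditivity, $\|\varsigma\|_{r/2}\le K(1+t)$. Thus
\begin{equation}\label{renewal}
\Big\|\sup_{z\le t}|\nu(z)-z|\Big\|_r\le K\sqrt{1+t}.
\end{equation}

Lorden's inequality \cite{Lor} says that the overshoot $O$ of $(T_n)$ over any level satisfies $\E O\le\E T^2$. Hence $\E\min(O,z)^2\le z\,\E T^2$. For an interval $I$ in the positive half-line, restart the renewal process at the first arrival after its left endpoint. Wald's identity and (\ref{renewal}) give
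\begin{equation}\label{disc}
\big|\E A(I)-\lambda|I|\big|\le K,\qquad
\Big\|\sup_{I'\subset I}\big|A(I')-\lambda|I'|\big|\Big\|_2\le K\sqrt{1+\lambda|I|},
\end{equation}
where the supremum is over subintervals. By symmetry and by splitting at $0$, this holds for every bounded interval.

\begin{proof}[Proof of Lemma~\ref{moments}]
For $z>0$ put $\psi(z)=-\log\E e^{-zT}>0$, and let $S$ be the supremum of the martingale $e^{n\psi(z)-zT_n}$, $n\ge0$. Then $\Pr[S>x]\le1/x$, so $\E\sqrt S\le2$. For all $t$ simultaneously, $\psi(z)\nu(t)\le zt+\log S$. Integrating at $t=\lambda v$ against $G(dv)$ gives $\E e^{\psi(z)\bar N/2}\le2e^{\lambda z/2}$.

Given $\tau$, the variable $N_0$ is a sum of independent indicators, so $\E[e^{sN_0}\mid\tau]\le e^{(e^s-1)\bar N}$. Therefore
\[
\E e^{sN_0}\le2e^{\lambda z/2}\qquad\text{whenever }e^s-1=\psi(z)/2 .
\]
This proves (i).

Under the hypotheses of (ii), $|a-\lambda|\le K$ by (\ref{disc}), and $z/2=s+O(s^2)$ as $s\to0$. Taking $s=\epsilon/\sqrt\lambda$ with $\epsilon$ small gives $\E e^{\epsilon W}\le K$.

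Let $r=\max(q,2)$. Minkowski's inequality and (\ref{renewal}) give $\|\bar N-\lambda\|_r\le K\sqrt\lambda$. Rosenthal's inequality gives $\E[|N_0-\bar N|^r\mid\tau]\le K(\bar N+\bar N^{r/2})$. Hence $\|N_0-a\|_r\le K\sqrt\lambda$. By the Marcinkiewicz--Zygmund inequality,
\[
\E[|Z|^q\mid N_0]\le K\big(N_0^\kappa+|N_0-a|^q\big),
\]
so $\E|Z|^q\le K\lambda^\kappa$. The contribution of $\{N_0\le a\}$ to $\E[N_0|Z|^q]$ is therefore at most $K\lambda^{1+\kappa}$. The contribution of $\{N_0>a\}$ is at most $K\lambda^{1+\kappa}\E(1+W)^{q+1}\le K\lambda^{1+\kappa}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{fluct}]
We separate the randomness of the arrivals from that of the marks, as is standard for infinite-server queues \cite{KP}. Given $\tau$, the variable $X(t)$ has mean $m\int A(t-v,t]\,G(dv)$ and variance at most $\E B^2\int A(t-v,t]\,G(dv)$. By (\ref{disc}) and Minkowski's inequality,
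\[
|\E X(t)-\lambda m|\le K,\qquad \|X(t)-\lambda m\|_2\le K\sqrt\lambda .
\]

For $v\in[t,t+w]$, the increment $X(v)-X(t)$ is the difference of two processes of the form
\[
\sum_{i\ne0}B_i\one[t<\tau_i+\zeta_i\le v],
\]
with $\zeta_i=0$ and $\zeta_i=\theta_i$. It suffices to show that each lies within $K\sqrt\lambda$ of $\lambda m(v-t)$ in the norm $\|\sup_v|\cdot|\|_2$. By (\ref{disc}), the expected number of points $\tau_i+\zeta_i$ in the window is at most $K\lambda$. We make three replacements, each of which costs at most $K\sqrt\lambda$.

First replace $B_i$ by $m$, using Doob's inequality given all these points. Next replace the counting process by its conditional mean given $\tau$. Symmetrization bounds this cost by twice the norm of $\sum_i\varepsilon_i\one[t<\tau_i+\zeta_i\le v]$, with independent random signs $\varepsilon_i$, and Doob's inequality applies again. Finally, the conditional mean is $\int A(t-z,v-z]\,\Pr[\zeta\in dz]$. Replace it by $\lambda(v-t)$, using (\ref{disc}) and Minkowski's inequality.
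\end{proof}

\end{document}
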